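\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\learner}{\mathcal{L}}
\newcommand{\target}{c^*}
\newcommand{\scriptF}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\restate}[2]{\medskip\noindent{\bf Proposition \ref{#1}.} {\em #2}}

\begin{document}
\title{The Exact Labeling Cost of Error-Driven Featuring\\ for Linear Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many labels are needed to teach a linear classifier when a feature may be added only in response to a training error. For a minimal sufficient set of $d$ features and the maximum margin learner, Meek, Simard and Zhu (2016) proved an upper bound of $2(d+1)$. We show that the exact worst case is $2d+1$ for every $d\geq2$. We also halve their bound to $d+1$, either by shrinking the last feature or by using a learner that gives that feature as little weight as possible. No consistent linear learner has a smaller worst case. More generally, for hard-margin learners that minimize a convex penalty, such as a norm or a seminorm, we prove a dichotomy: the worst case is $d+1$ if the penalty depends only on the weight of the newest feature, and $2d+1$ otherwise.
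\end{abstract}

\section{Introduction}

A person who builds a classifier interactively supplies two things, features and labeled examples. In the Error-Driven-Featuring (EDF) protocol of Meek, Simard and Zhu (2016), the person may supply a new feature only when the learner fails to fit the current examples. Labels therefore have two jobs. They must expose the inadequacy of the early feature sets, and they must lead the learner to the target once the features are adequate. In this paper, we ask to what extent the same labels can do both jobs.

We work in the model of Meek et al. There is a finite pool of objects, every label has unit cost, and the teacher knows the pool, the target and the learner. For the maximum margin learner and a minimal sufficient set of $d$ features, each job can be done with $d+1$ labels. Adding the two costs gives their bound of $2(d+1)$ for the protocol (their Proposition~5). A teacher who may add features freely needs at most $d+1$ labels. These bounds leave open whether the factor of two is a real price of the protocol.

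We show that the answer depends on the learner. For the maximum margin learner, one label can always be shared between the jobs, but there are pools on which $2d+1$ labels are necessary, even if the teacher may add the features in any order. Replacing the Euclidean norm by another norm does not change the worst case. In contrast, for a learner that first minimizes the absolute weight of the newest feature, and only then maximizes the margin, every set of labels that does the second job also does the first. For this learner EDF requires no extra labels on any pool, and $d+1$ labels suffice. Our main result, Proposition~\ref{thm:main}, shows that these are the only two worst cases for learners defined by a convex penalty. Finally, a teacher who cannot change the maximum margin learner can obtain the bound $d+1$ by multiplying the last feature by a small constant.

\section{Related Work}

The closest work is that of Meek et al.\ (2016), from which we take the protocols, the feature lattice and the costs. We know of no later improvement of their bound for EDF, and of no matching lower bound. Their bound on invalidation sets comes from Meek (2016), who derives it from Kirchberger's theorem. Dasgupta et al.\ (2018) also study teachers who provide features, but there a feature explains the difference between two objects and the cost is the number of online mistakes.

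A second line of work concerns teaching with a fixed representation (Goldman and Kearns 1995). Liu and Zhu (2016) treat linear learners when the teacher can construct arbitrary examples. For a finite pool, it is well known that $d+1$ examples determine the maximum margin hyperplane; see Lemma~1 of Meek et al.\ (2016), and see Adams et al.\ (2020) for the geometry of support vectors. Gao et al.\ (2017) teach halfspaces over all of $\real^d$ to a learner whose preference is based on the last coordinate of the weight vector. This is a precedent for singling out one weight, although their model has no featuring.

Our upper bounds rest on two standard facts, which we prove in the form that we need. Proposition~\ref{thm:support} is the usual application of Helly's theorem to the basis of a convex program (see, e.g., Amenta 1994). Proposition~\ref{thm:anchor} is Carath\'eodory's theorem with one prescribed point (see B\'ar\'any 1982). The idea behind Proposition~\ref{thm:scale}, that a heavily weighted term acts as a first priority, is familiar from optimization (Mangasarian and Meyer 1979). The new contributions are the resulting bounds for EDF, the hard pools of Proposition~\ref{thm:hard}, and the dichotomy.

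\section{Features, Labels and Linear Learning Algorithms}

In this section, we recall the model and define the learners that we compare.

Let $X$ be a finite set of objects and let $\target:X\to\{0,1\}$ be a non-constant target. We write $y(x)=2\target(x)-1$ and call $x$ positive or negative according to this sign. Labels are always correct, so a training set is a subset $T\subseteq X$. A feature is a function from $X$ to $\real$. A {\em feature lattice} $\scriptF$ is a family of finite feature sets in which every nonempty $F\in\scriptF$ has a {\em parent}, that is, a member of $\scriptF$ obtained by deleting one feature from $F$. A {\em path} to $F$ is a sequence $\emptyset=F_0\subset F_1\subset\dots\subset F_d=F$ in which each set is a parent of the next. A path lists the features as $f_1,\dots,f_d$, and we write $F(x)=(f_1(x),\dots,f_d(x))$. Thus $f_d$ is the newest feature.

A pair $(w,b)\in\real^d\times\real$ defines the linear classifier that predicts 1 when $w\cdot F(x)+b>0$. Let
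\[
V_F(T)=\{(w,b)\;:\;y(x)\,(w\cdot F(x)+b)\geq1\text{ for all }x\in T\}.
\]
Because $T$ is finite, some linear classifier fits $T$ exactly when $V_F(T)\neq\emptyset$. A {\em consistent linear learner} $\learner$ always returns a linear classifier, and returns one that fits $T$ whenever this is possible. For such a learner, $T$ is an {\em invalidation set} for $F$ if $V_F(T)=\emptyset$, and a {\em concept teaching set} for $F$ if $\learner(F,T)=\target$. The set $F$ is {\em sufficient} if $V_F(X)\neq\emptyset$. It is {\em minimal sufficient} if, in addition, no proper subset of $F$ in $\scriptF$ is sufficient.

A {\em penalty} is a convex function $\Omega:\real^d\to[0,\infty)$ whose zero set $Z_\Omega$ is a proper linear subspace. Examples are all norms, all nonzero seminorms, their squares, and sums of these. Given $d$ features and a separable training set with both labels, the learner $\learner_\Omega$ returns the pair in $V_F(T)$ that minimizes $\Omega(w)$, breaking ties by minimizing $\|w\|_2$. This pair exists and is unique (Lemma~\ref{lem:penalty}). If $T$ contains only one label, the learner returns that constant, and in the remaining cases it returns 0. With any other number of features it may be any consistent linear learner; this choice affects none of our results.

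Two penalties are of particular interest. The choice $\Omega(w)=\|w\|_2$ gives the maximum margin learner $\learner_{lin}$ of Meek et al. The choice $\Omega(w)=|w_d|$ gives what we call the {\em reluctant learner} $\learner_{rel}$. It can be trained by one linear program followed by one convex quadratic program.\footnote{The reluctant learner needs to know which feature is newest. If a learner must be a function of the unordered set $F$, designate in advance one parent of each nonempty set in $\scriptF$ and treat the deleted feature as the newest. Our upper bounds hold along every path, so the teacher can use a path through the designated parent.} Its penalty vanishes on the hyperplane
\[
H=\{w\in\real^d:w_d=0\}.
\]
By Lemma~\ref{lem:penalty}, a penalty has $Z_\Omega=H$ exactly when it depends on $w_d$ alone.

\section{Teaching Protocols and Costs}

In this section, we express the cost of EDF in terms of a single training set and illustrate the effect of the learner on a small pool.

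\subsection{Optimal Labeling Costs}

Both protocols of Meek et al.\ begin with no features and no examples, retrain after every action, and stop when the classifier equals $\target$ on $X$. Features are added one at a time along a path in $\scriptF$. Under Open-Featuring, each action may add either an example or a feature. Under EDF, the teacher adds a feature if the current classifier makes a training error, and adds an example otherwise. The {\em labeling cost} of $F$ is the smallest number of examples in a run that stops with feature set $F$.

For a minimal sufficient set, the Open-Featuring cost is the smallest size of a concept teaching set, minimized over paths. EDF imposes one more condition. The following description is implicit in the argument of Meek et al.

\begin{proposition}\label{thm:sets}
For a consistent linear learner, the EDF labeling cost of a minimal sufficient set $F$ is the minimum of $|T|$ over all paths $F_0\subset\dots\subset F_d=F$ and all $T$ that are both a concept teaching set for $F$ and an invalidation set for $F_{d-1}$.
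\end{proposition}

We write $E_d(\learner)$ for the supremum of the EDF labeling cost over all finite pools, targets, lattices and minimal sufficient sets of $d$ features. In this notation, Meek et al.\ prove that $E_d(\learner_{lin})\leq2(d+1)$.

\subsection{Analysis of an Example}

Take the lattice $\emptyset\subset\{f_1\}\subset\{f_1,f_2\}$ and five objects. The positive objects are at $p_1=(8,2)$, $p_2=(2,8)$ and $q^+=(1,30)$. The negative objects are at $o=(0,0)$ and $q^-=(1,-40)$. Every invalidation set for $\{f_1\}$ contains $q^+$ and $q^-$.

Seven proper subsets of the pool contain these two objects. On each of them, $\learner_{lin}$ returns the perpendicular bisector of the closest pair with opposite labels. This line misclassifies $o$ if $o$ is missing, and otherwise it misclassifies a missing $p_i$. The labeling cost is therefore 5.

The reluctant learner needs only $\{q^+,q^-,o\}$. The first two examples force $w_2\geq1/35$. At this value they force $w_1+b=1/7$, and $o$ forces $b\leq-1$. The learner returns $w=(8/7,1/35)$ and $b=-1$, which is correct on all five objects.

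\section{Bounding Feature Set Costs and Teaching Costs}

In this section, we show that the example is representative of the worst case in every dimension. All proofs are in the Appendix.

\subsection{Bounding Feature Set Costs}

We begin with the two jobs of the labels taken separately. The first proposition supplies a small concept teaching set that remains one when examples are added.

\begin{proposition}\label{thm:support}
Let $F$ be a sufficient list of $d$ features and let $\Omega$ be a penalty. There is a set $S\subseteq X$ with both labels and $|S|\leq d+1$ such that $\learner_\Omega$ returns the same pair $(w,b)$ on every $T$ with $S\subseteq T\subseteq X$. In particular, every such $T$ is a concept teaching set.
\end{proposition}

The second shows that one member of a small invalidation set can be chosen freely.

\begin{proposition}\label{thm:anchor}
If a feature set $G$ is not sufficient, then every object belongs to an invalidation set for $G$ of size at most $|G|+2$.
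\end{proposition}

The next proposition is the main step toward our lower bounds. It gives pools on which the two jobs require disjoint groups of examples. The teacher is only required to obtain the correct labels on $X$, so the proof must exclude every separating hyperplane that a smaller training set might produce. We write $[d]=\{1,\dots,d\}$.

\begin{proposition}\label{thm:hard}
Let $d\geq2$, and suppose that either
\begin{itemize}
\item[(a)] $\Omega$ is a penalty with $Z_\Omega\neq H$, and $J=\{d\}$; or
\item[(b)] $\Omega(w)=\|w\|_q$ with $1\leq q<\infty$, and $J=[d]$.
\end{itemize}
There are a pool $X$, a target, and a sufficient list $F=(f_1,\dots,f_d)$ with no sufficient proper subset, together with pairwise disjoint sets $S\subset X$ of size $d+1$ and $Q_j\subset X$ $(j\in J)$ of size $d$, such that
\begin{itemize}
\item[(i)] every concept teaching set for $F$ and $\learner_\Omega$ contains $S$;
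\item[(ii)] for $j\in J$, every invalidation set for $F\setminus\{f_j\}$ contains $Q_j$.
\end{itemize}
This remains true for any other rule for breaking ties among the minimizers of $\Omega$.
\end{proposition}

\subsection{Bounding Teaching Costs}

We can now state the main result. Table~\ref{tab:results} summarizes it together with the other bounds of this section.

\begin{proposition}\label{thm:main}
For every $d\geq1$ and every penalty $\Omega$ on $\real^d$,
\[
E_d(\learner_\Omega)=
\begin{cases}
d+1&\text{if }Z_\Omega=H,\\
2d+1&\text{otherwise.}
\end{cases}
\]
The upper bounds can be achieved along every path. If $Z_\Omega=H$, then the EDF and Open-Featuring labeling costs are equal for every minimal sufficient set of $d$ features. Every consistent linear learner $\learner$ has $E_d(\learner)\geq d+1$.
\end{proposition}

Thus $\learner_{rel}$ has the best possible worst case, while $E_d(\learner_{lin})=2d+1$ for $d\geq2$. For $d=1$, every penalty has $Z_\Omega=H$ and the cost is 2. The identity of the penalized feature matters: the penalty $|w_1|$ has worst case $2d+1$ when $d\geq2$.

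\begin{table}[ht]
\centering
\begin{tabular}{l|cl}
Learner & Meek et al.\ (2016) & This paper\\
\hline
$\learner_{lin}$ & $\leq2d+2$ & $=2d+1$ (Propositions \ref{thm:main}, \ref{thm:lattice})\\
$\learner_\Omega$ with $Z_\Omega\neq H$ & -- & $=2d+1$ (Proposition \ref{thm:main})\\
$\learner_\Omega$ with $Z_\Omega=H$, such as $\learner_{rel}$ & -- & $=d+1$ (Proposition \ref{thm:main})\\
$\learner_{lin}$, teacher may rescale $f_d$ & $\leq2d+2$ & $=d+1$ (Proposition \ref{thm:scale})\\
Any consistent linear learner & -- & $\geq d+1$ (Proposition \ref{thm:main})
\end{tabular}
\caption{Worst-case EDF labeling cost of a minimal sufficient set of $d\geq2$ features.}
\label{tab:results}
\end{table}

For a general penalty, our lower bound of $2d+1$ uses a lattice with a single path. For the maximum margin learner, a choice of paths does not help. The same pools also give the exact cost of preparing the labels before the path is known.

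\begin{proposition}\label{thm:lattice}
Let $d\geq2$ and $\Omega(w)=\|w\|_q$ with $1\leq q<\infty$. If a minimal sufficient set $F$ of $d$ features has $m$ parents, then some concept teaching set of size at most $(m+1)d+1$ invalidates all of them. There are a pool, a target and a set $F$ such that, in every lattice containing $F$, this size is necessary and the EDF labeling cost is $2d+1$.
\end{proposition}

Finally, the teacher can obtain the optimal bound with no change to the maximum margin learner or to the protocol.

\begin{proposition}\label{thm:scale}
Let $F$ be a minimal sufficient set of $d$ features, and let $f_d$ be the last feature on a path to $F$. If $f_d$ is replaced by $\varepsilon f_d$ with $\varepsilon>0$ small enough, then the EDF labeling cost with $\learner_{lin}$ is at most $d+1$. If the features take integer values in $[-B,B]$, where $B\geq1$, then any $\varepsilon<(dB)^{-(d+1)}$ suffices. No rescaling guarantees fewer than $d+1$ labels.
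\end{proposition}

For binary features or bounded counts, the scale can therefore be fixed without knowledge of the pool or the target. For unrestricted features and $d\geq2$ it cannot. A fixed scale amounts to a fixed weighted Euclidean norm, whose worst case is $2d+1$ by Proposition~\ref{thm:main}.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adams, H.; Farnell, E.; and Story, B. 2020. Support vector machines and Radon's theorem. arXiv:2011.00617.
\item Amenta, N. 1994. Helly-type theorems and generalized linear programming. {\em Discrete \& Computational Geometry} 12:241--261.
\item B\'ar\'any, I. 1982. A generalization of Carath\'eodory's theorem. {\em Discrete Mathematics} 40:141--152.
\item Dasgupta, S.; Dey, A.; Roberts, N.; and Sabato, S. 2018. Learning from discriminative feature feedback. In {\em Advances in Neural Information Processing Systems}, 3955--3963.
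\item Gao, Z.; Ries, C.; Simon, H. U.; and Zilles, S. 2017. Preference-based teaching. arXiv:1702.02047.
\item Goldman, S., and Kearns, M. 1995. On the complexity of teaching. {\em Journal of Computer and System Sciences} 50:20--31.
\item Liu, J., and Zhu, X. 2016. The teaching dimension of linear learners. {\em Journal of Machine Learning Research} 17. arXiv:1512.02181.
\item Mangasarian, O. L., and Meyer, R. R. 1979. Nonlinear perturbation of linear programs. {\em SIAM Journal on Control and Optimization} 17:745--752.
\item Meek, C. 2016. A characterization of prediction errors. arXiv:1611.05955.
\item Meek, C.; Simard, P.; and Zhu, X. 2016. Analysis of a design pattern for teaching with features and labels. arXiv:1611.05950.
\item Rockafellar, R. T. 1970. {\em Convex Analysis}. Princeton University Press.
\item Schrijver, A. 1986. {\em Theory of Linear and Integer Programming}. Wiley.
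\end{list}

\section{Appendix}

This appendix contains the proofs. We write $e_1,\dots,e_d$ for the standard basis and $\one$ for the all-ones vector. Besides the separating and supporting hyperplane theorems, we use the following facts (Rockafellar 1970).
\begin{itemize}
\item {\em Helly's theorem.} If finitely many convex sets in $\real^n$ have empty intersection, then so do at most $n+1$ of them.
\item {\em Carath\'eodory's theorem.} A point in the convex hull of a subset of an $n$-dimensional affine space is a convex combination of at most $n+1$ points of that subset.
\item A finite convex function on $\real^n$ is locally Lipschitz and is differentiable on a dense set.
\end{itemize}

\begin{lemma}\label{lem:penalty}
Let $\Omega$ be a penalty with zero set $Z$.
\begin{itemize}
\item[(1)] $\Omega(tw)\leq t\,\Omega(w)$ for $0\leq t\leq1$, and $\Omega(tw)\geq t\,\Omega(w)$ for $t\geq1$.
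\item[(2)] $\Omega(w+z)=\Omega(w)$ for all $z\in Z$.
\item[(3)] For each $c>0$ there is $\rho>0$ such that $\Omega(w)\geq\rho\,\dist(w,Z)/c$ whenever $\dist(w,Z)\geq c$.
\item[(4)] If $T$ has both labels and $V_F(T)\neq\emptyset$, then exactly one pair in $V_F(T)$ minimizes $\Phi(w)=(\Omega(w),\|w\|_2)$ in the lexicographic order.
\end{itemize}
\end{lemma}

\begin{proof}
Part (1) follows from convexity and $\Omega(0)=0$. For (2), convexity gives $\Omega((1-t)w+t(z/t))\leq(1-t)\Omega(w)$ for $0<t<1$. Letting $t\to0$ gives $\Omega(w+z)\leq\Omega(w)$, and the same argument with $-z$ gives equality. For (3), let $\rho$ be the minimum of $\Omega$ on the sphere of radius $c$ in $Z^\perp$, and apply (1) and (2).

For (4), the vectors $w$ that occur in $V_F(T)$ form a polyhedron $P$, and $0\notin P$ because $T$ has both labels. The projection of $P$ onto $Z^\perp$ is a polyhedron and hence closed. By (2) and (3), $\Omega$ attains its minimum on $P$. The minimizers form a closed convex set, which has a unique point $w$ of least Euclidean norm. Suppose that two different offsets were feasible with this $w$. Their average $b$ would satisfy every constraint strictly, so $t(w,b)$ would be feasible for some $0<t<1$. This is impossible because $\Phi(tw)<\Phi(w)$.
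\end{proof}

\restate{thm:sets}{The EDF labeling cost of a minimal sufficient set $F$ is the minimum, over paths, of the size of a concept teaching set for $F$ that invalidates $F_{d-1}$.}

\begin{proof}
Consider a run that stops at $F$. Its final training set is a concept teaching set. When the last feature was added there was a training error, so by consistency the training set at that time invalidated $F_{d-1}$. The final training set contains it and also invalidates $F_{d-1}$.

Conversely, fix a path and a set $T$ with both properties. Present the examples of $T$ in any order, and take the next feature on the path whenever there is a training error. The run cannot stop before it reaches $F$, because the earlier feature sets are not sufficient. It cannot pass $F$, because $F$ is sufficient. Suppose that it has not stopped before the last example of $T$ is presented. Then it continues to $F$, since an invalidation set for $F_{d-1}$ invalidates every subset of $F_{d-1}$. At $F$ the classifier is $\target$. In either case the run stops at $F$ with at most $|T|$ labels.
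\end{proof}

\restate{thm:support}{For a sufficient list of $d$ features, there is a set $S$ with both labels and $|S|\leq d+1$ such that $\learner_\Omega$ returns the same pair on every $T$ with $S\subseteq T\subseteq X$.}

\begin{proof}
Let $(w^*,b^*)$ be the output on $X$, and let $U=\{(w,b):\Phi(w)<\Phi(w^*)\}$. This set is convex. Indeed, a strict convex combination of two of its points has penalty at most $\Omega(w^*)$. If equality holds, then both points have penalty $\Omega(w^*)$, so both have weight norm less than $\|w^*\|_2$, and so does the combination.

The set $U$ and the halfspaces $V_F(\{x\})$, $x\in X$, have empty intersection in $\real^{d+1}$. By Helly's theorem, so do at most $d+2$ of these sets. One of them must be $U$, because $V_F(X)\neq\emptyset$. Hence $V_F(S)\cap U=\emptyset$ for some $S$ with $|S|\leq d+1$. Since $(0,1)$ and $(0,-1)$ lie in $U$, the set $S$ has both labels. If $S\subseteq T\subseteq X$, then $V_F(T)$ contains $(w^*,b^*)$ and misses $U$. By Lemma~\ref{lem:penalty}(4), the output on $T$ is $(w^*,b^*)$.
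\end{proof}

\restate{thm:anchor}{If $G$ is not sufficient, then every object belongs to an invalidation set for $G$ of size at most $|G|+2$.}

\begin{proof}
Let $k=|G|$ and $a(x)=y(x)(G(x),1)\in\real^{k+1}$. By the separating hyperplane theorem, $T$ invalidates $G$ exactly when $0$ is in the convex hull of $a(T)$. In particular, the convex hull $K$ of $a(X)$ contains $0$.

Fix an object $x_0$. Since $a(x_0)\neq0$ and $K$ is compact, there is a largest $t\geq0$ with $z=-t\,a(x_0)\in K$. The point $z$ is not interior to $K$, so it lies on a supporting hyperplane, possibly one that contains $K$. A convex combination of $a(X)$ that equals $z$ uses only points on this hyperplane, which has dimension $k$. By Carath\'eodory's theorem, $z$ is in the convex hull of $a(I)$ for some $I$ with $|I|\leq k+1$. Since $0=(z+t\,a(x_0))/(1+t)$, the set $I\cup\{x_0\}$ invalidates $G$.
\end{proof}

We construct the hard pools in two stages. The next lemma provides the positive members of $S$. Given $p_1,\dots,p_d\in\real^d$ and a proper subset $A\subsetneq[d]$, define
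\begin{align*}
W&=\{w: w\cdot p_i\geq0\text{ for all }i\},\\
C_A&=\{w: w\cdot p_i\geq2\text{ for }i\in A,\ \ w\cdot p_i\geq1\text{ for }i\notin A\}.
\end{align*}
We may replace $\Omega$ by its composition with a change of signs of the coordinates. Negating the corresponding features turns a hard pool for the new penalty into one for the original penalty.

\begin{lemma}\label{lem:frame}
In either case of Proposition~\ref{thm:hard}, after a change of signs if necessary, there are $p_1,\dots,p_d\in\real^d$ with the following properties.
\begin{itemize}
\item[(P1)] $\Omega(w)>0$ for every nonzero $w\in W$.
\item[(P2)] For each $j\in J$ there is a vector $u^j$ with $u^j_j=0$, with all other coordinates positive, and with $u^j\cdot p_i\geq2$ for all $i$.
\item[(P3)] For each $A\subsetneq[d]$ there is a vector $v^A$ with all coordinates positive such that $v^A\cdot p_i\geq2$ for $i\in A$, and $\Omega(v^A)<\Omega(w)$ for all $w\in C_A$.
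\end{itemize}
\end{lemma}

\begin{proof}
We begin with case (b), which includes $\learner_{lin}$. Let $p_i=e_i+\delta\one$ with $\delta>0$ small. Property (P1) holds because $\Omega$ is a norm. For (P2), take a large multiple of $\one-e_j$, whose inner product with each $p_i$ is at least $\delta(d-1)>0$.

For (P3), let $v^A$ have coordinates $2$ on $A$ and $1/2$ elsewhere. Then $v^A\cdot p_i\geq2$ for $i\in A$. Suppose that $w\in C_A$ and $\|w\|_q\leq\|v^A\|_q$. Every coordinate of $w$ has absolute value at most $2d$, so $|\one\cdot w|\leq2d^2$. Hence $w_i\geq2-2d^2\delta$ for $i\in A$ and $w_i\geq1-2d^2\delta$ for $i\notin A$. For small $\delta$ this gives
\[
\|w\|_q^q\;\geq\;|A|(2-2d^2\delta)^q+(d-|A|)(1-2d^2\delta)^q\;>\;|A|2^q+(d-|A|)2^{-q}\;=\;\|v^A\|_q^q,
\]
a contradiction. One $\delta$ serves for the finitely many sets $A$.

We now treat case (a).

{\em Choice of a gradient.} Since $Z_\Omega$ is a proper subspace other than $H$, there is a point $a\in H\setminus Z_\Omega$. After perturbing it within $H$ and changing signs, we may assume that $a_1,\dots,a_{d-1}>0$. Choose a point $h$ near $a$, with all coordinates positive, at which $\Omega$ is differentiable. Put $g=\nabla\Omega(h)$ and $u=h-h_de_d$. Convexity gives
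\begin{equation}\label{eq:gradient}
\Omega(w)\geq\Omega(h)+g\cdot(w-h)\qquad\text{for all }w.
\end{equation}
Taking $w=0$ shows that $g\cdot h\geq\Omega(h)$, and so $g\cdot u\geq\Omega(h)-|g_d|h_d$. As $h\to a$, we have $\Omega(h)\to\Omega(a)>0$ and $h_d\to0$, while $g$ stays bounded. We can therefore fix $h$ with $g\cdot h>0$ and $g\cdot u>0$. By Lemma~\ref{lem:penalty}(2), $g$ is orthogonal to $Z_\Omega$.

{\em Choice of a basis.} Fix $\tau>0$ so small that $u'=u-\tau h$ has $g\cdot u'>0$. The vectors $h$ and $u'$ are linearly independent, because $u\neq0$ and $u_d=0<h_d$. Extend them to a basis $h,u',t_3,\dots,t_d$, and put
\[
s_2=u'-\kappa\sum_{i\geq3}t_i,\qquad s_i=u'+\kappa t_i\quad(i\geq3),
\]
where $\kappa>0$ is so small that $g\cdot s_i>0$ for all $i\geq2$. Then $\sum_{i\geq2}s_i=(d-1)u'$, and $h,s_2,\dots,s_d$ is a basis. For $\epsilon>0$ define another basis by
\[
r_i=\epsilon s_i\quad(i\geq2),\qquad r_1=\tfrac12h-\sum_{i\geq2}r_i.
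\]
We have $h=2\sum_ir_i$, and $g\cdot r_i>0$ for all $i$ when $\epsilon$ is small. Let $p_1,\dots,p_d$ be the dual basis, so that $w=\sum_i(w\cdot p_i)r_i$ for every $w$.

{\em Properties (P1) and (P2).} A nonzero $w\in W$ has $g\cdot w>0$, so $w\notin Z_\Omega$. The vector $u=\tau h+\frac1{d-1}\sum_{i\geq2}s_i$ has a positive coefficient on every $r_i$, so a large multiple of $u$ serves as $u^d$.

{\em Property (P3) when $1\in A$.} Let $\sigma=\sum_{i\notin A}s_i$, so that $g\cdot\sigma>0$. Put
\[
v^A=h-2\epsilon\sigma=2\sum_{i\in A}r_i.
\]
Then $v^A\cdot p_i=2$ for $i\in A$, and $v^A$ has positive coordinates for small $\epsilon$. Every $w\in C_A$ satisfies
\[
g\cdot(w-h)=\sum_i(w\cdot p_i-2)\,g\cdot r_i\geq-\epsilon\,g\cdot\sigma.
\]
By (\ref{eq:gradient}), $\Omega(w)\geq\Omega(h)-\epsilon\,g\cdot\sigma$. On the other hand, differentiability gives $\Omega(v^A)=\Omega(h)-2\epsilon\,g\cdot\sigma+o(\epsilon)$, which is smaller for small $\epsilon$.

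{\em Property (P3) when $1\notin A$.} Every $w\in C_A$ has $g\cdot w\geq\sum_ig\cdot r_i=g\cdot h/2$, and hence $\dist(w,Z_\Omega)\geq g\cdot h/(2\|g\|_2)$. By Lemma~\ref{lem:penalty}(3), $\Omega\geq\rho$ on $C_A$ for some $\rho>0$ that does not depend on $\epsilon$. Fix $\eta>0$ with $\Omega(\eta h)<\rho$, and put
\[
v^A=\eta h+2\epsilon\sum_{i\geq2}s_i.
\]
Then $v^A\cdot p_i=2\eta+2$ for $i\geq2$. For small $\epsilon$, the vector $v^A$ has positive coordinates and $\Omega(v^A)<\rho$.

Only finitely many conditions were imposed on $\epsilon$, so one small value satisfies them all.
\end{proof}

\restate{thm:hard}{In cases (a) and (b), there are a sufficient $F$ with no sufficient proper subset and pairwise disjoint sets $S$ and $Q_j$ $(j\in J)$, of sizes $d+1$ and $d$, such that (i) every concept teaching set contains $S$, however ties are broken, and (ii) every invalidation set for $F\setminus\{f_j\}$ contains $Q_j$.}

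\begin{proof}
Take the vectors of Lemma~\ref{lem:frame}. Let $v=2u^d+\xi e_d$, with $\xi>0$ so small that $v\cdot p_i\geq2$ for all $i$. All coordinates of $v$ are positive. Let $\mathcal V$ be the finite family consisting of $v$, the $u^j$ and the $v^A$.

{\em The pool.} We specify each object by its feature vector in $\real^d$, and we write $w\cdot x$ for $w\cdot F(x)$. The pool is the disjoint union of the following groups, where $M,N>0$ are chosen below.
\begin{itemize}
\item The group $S$ has a negative object $o$ at the origin and positive objects at $p_1,\dots,p_d$.
\item For $j\in J$, let $z^j_k=e_k/u^j_k$ for $k\neq j$, and let $\bar z^j$ be the average of these $d-1$ vectors. The group $Q_j$ has positive objects at $z^j_k+Me_j$ for $k\neq j$, and one negative object at $\bar z^j-Ne_j$.
\item For $j\notin J$, the group $Q_j$ has a positive object at $Me_j$ and a negative object at $-Ne_j$.
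\end{itemize}
First choose $M$ so large that
\begin{equation}\label{eq:pos}
w\cdot x\geq2\quad\text{whenever $w\in\mathcal V$, $w_k>0$, and $x\in Q_k$ is positive.}
\end{equation}
This fixes all positive objects. Let $D$ be the largest Euclidean norm among them, and put
\[
\rho=\min\{\Omega(w):w\in W,\ \|w\|_2=1/D\}.
\]
By (P1) and compactness, $\rho>0$. Choose $\eta>0$ with $\Omega(\eta v)<\rho$. Finally, choose $N$ so large that
\begin{equation}\label{eq:neg}
w\cdot x\leq-2/\eta\quad\text{whenever $w\in\mathcal V$, $w_k>0$, and $x\in Q_k$ is negative.}
\end{equation}
It follows that
\begin{equation}\label{eq:feasible}
(w,-1)\in V_F(Q_k\cup\{o\})\quad\text{whenever $w\in\mathcal V$ and $w_k>0$.}
\end{equation}

{\em Sufficiency and minimality.} By (\ref{eq:feasible}) and the choice of $v$, we have $(v,-1)\in V_F(X)$. Thus $F$ is sufficient. For every $j\in[d]$, deleting coordinate $j$ makes the negative member of $Q_j$ the average of its positive members. Thus $Q_j$ invalidates $F\setminus\{f_j\}$, and no proper subset of $F$ is sufficient.

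{\em Proof of (i).} Let $T$ be a concept teaching set. It has both labels, because the target is not constant. Let $(w,b)$ be the output on $T$. We use only that this pair minimizes $\Omega$ over $V_F(T)$ and classifies $X$ correctly. Correctness on $S$ gives
\[
b\leq0\qquad\text{and}\qquad w\cdot p_i\geq-b\quad\text{for all }i.
\]
In particular, $w\in W$.

Suppose that $o\notin T$. A positive $x\in T$ has $w\cdot x\geq1-b\geq1$, so $\|w\|_2\geq1/D$. By Lemma~\ref{lem:penalty}(1), $\Omega(w)\geq\rho$. However, $(\eta v,1)\in V_F(X\setminus\{o\})$. Indeed, $v\cdot x\geq0$ for every positive object, and $\eta v\cdot x+1\leq-1$ for every negative object other than $o$, by (\ref{eq:neg}). Since $\Omega(\eta v)<\rho$, this contradicts minimality. Hence $o\in T$, and so $b\leq-1$.

Now suppose that $A=\{i:p_i\in T\}$ is a proper subset of $[d]$. For $i\in A$ we have $w\cdot p_i\geq1-b\geq2$, and for $i\notin A$ we have $w\cdot p_i\geq-b\geq1$. Thus $w\in C_A$. By (P3) and (\ref{eq:feasible}), the pair $(v^A,-1)$ lies in $V_F(T)$ and has a smaller penalty. This is again a contradiction, so $S\subseteq T$.

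{\em Proof of (ii).} Fix $j\in J$ and $x_0\in Q_j$. It suffices to separate $X\setminus\{x_0\}$ strictly without using $f_j$. The affine function $\phi(x)=u^j\cdot x-1$ does not use coordinate $j$, and it vanishes on $Q_j$. By (P2) and (\ref{eq:feasible}), $y(x)\phi(x)\geq1$ on $X\setminus Q_j$.

Any $d-1$ of the $d$ vectors $z^j_k$ $(k\neq j)$ and $\bar z^j$ are linearly independent. Hence there is a linear function $\psi$, not using coordinate $j$, with $\psi(x)=y(x)$ on $Q_j\setminus\{x_0\}$. For small $t>0$, the function $\phi+t\psi$ strictly separates $X\setminus\{x_0\}$.
\end{proof}

\restate{thm:main}{$E_d(\learner_\Omega)$ is $d+1$ if $Z_\Omega=H$ and $2d+1$ otherwise, and the upper bounds hold along every path. In the first case the EDF and Open-Featuring costs agree. Every consistent linear learner has $E_d\geq d+1$.}

\begin{proof}
Fix a minimal sufficient set $F$ and any path to it. Let $S$ be given by Proposition~\ref{thm:support}, and pick $x_0\in S$. By Proposition~\ref{thm:anchor}, there is an invalidation set $I$ for $F_{d-1}$ with $x_0\in I$ and $|I|\leq d+1$. The set $S\cup I$ is a concept teaching set, invalidates $F_{d-1}$, and has at most $2d+1$ members. By Proposition~\ref{thm:sets}, $E_d(\learner_\Omega)\leq2d+1$.

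Suppose that $Z_\Omega\neq H$, which forces $d\geq2$. Take the pool of Proposition~\ref{thm:hard}(a) and the lattice of prefixes of $(f_1,\dots,f_d)$. A training set as in Proposition~\ref{thm:sets} must contain two disjoint sets of sizes $d+1$ and $d$. Hence $E_d(\learner_\Omega)=2d+1$.

Suppose instead that $Z_\Omega=H$. Fix a minimal sufficient set $F$, a path, and any concept teaching set $T$. If $T$ did not invalidate $F_{d-1}$, then $V_F(T)$ would contain a pair with $w_d=0$, which has penalty zero. The output would then also have penalty zero, and hence $w_d=0$. It would express $\target$ using only $F_{d-1}$, which is not sufficient. Thus every concept teaching set invalidates $F_{d-1}$. By Proposition~\ref{thm:sets} the two protocols have the same cost, and by Proposition~\ref{thm:support} this cost is at most $d+1$.

For the last claim, take positive objects at $e_1,\dots,e_d$ and a negative object at $\one/(d+1)$. The sum of the coordinates separates them. After any one coordinate is deleted, the positive objects are the vertices of a simplex in $\real^{d-1}$. The negative object has barycentric coordinates $1/(d+1),\dots,1/(d+1),2/(d+1)$ in this simplex, all positive. The whole pool is then inseparable, whereas any $d$ of its points are affinely independent and hence separable. So $F$ is minimal sufficient, and invalidating any parent requires all $d+1$ objects, whichever consistent linear learner is used.
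\end{proof}

\restate{thm:lattice}{For $d\geq2$ and $\Omega=\|\cdot\|_q$ with $1\leq q<\infty$, some concept teaching set of size at most $(m+1)d+1$ invalidates all $m$ parents of a minimal sufficient $F$. On one pool, in every lattice containing $F$, this size is necessary and the EDF labeling cost is $2d+1$.}

\begin{proof}
The learned classifier does not depend on the order of the features. Take $S$ from Proposition~\ref{thm:support} and pick $x_0\in S$. For each parent, Proposition~\ref{thm:anchor} gives an invalidation set with at most $d$ members other than $x_0$. The union of $S$ with these sets has the required properties and size at most $d+1+md$.

For the lower bounds, use the pool of Proposition~\ref{thm:hard}(b). A concept teaching set that invalidates $k$ different parents contains $S$ and $k$ of the sets $Q_j$, so it has at least $d+1+kd$ members. Taking $k=m$ shows that the size $(m+1)d+1$ is necessary. Taking $k=1$ and applying Propositions~\ref{thm:sets} and~\ref{thm:main} shows that the labeling cost is $2d+1$.
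\end{proof}

\restate{thm:scale}{After $f_d$ is replaced by $\varepsilon f_d$ with $\varepsilon>0$ small, the EDF labeling cost with $\learner_{lin}$ is at most $d+1$. For integer features in $[-B,B]$, any $\varepsilon<(dB)^{-(d+1)}$ suffices. No rescaling guarantees fewer labels.}

\begin{proof}
Let $G=F_{d-1}$, and let $B\geq1$ be an upper bound on $|f_d|$. For each $T\subseteq X$ with $V_G(T)\neq\emptyset$, choose a pair $(u_T,b_T)\in V_G(T)$. Let $K$ be the largest of the finitely many norms $\|u_T\|_2$. We show that every $\varepsilon>0$ with $\varepsilon BK<1$ works.

Let $(w^*,b^*)$ be the output of $\learner_{lin}$ on $X$ after rescaling. Since $G$ is not sufficient, some convex combination $p$ of the rescaled positive points agrees in its first $d-1$ coordinates with a convex combination $n$ of the rescaled negative points. Therefore
\[
2\leq w^*\cdot(p-n)\leq2\varepsilon B\,|w^*_d|,
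\]
and $\|w^*\|_2\geq1/(\varepsilon B)>K$. By Proposition~\ref{thm:support}, some set $S$ of at most $d+1$ objects produces the same output. If $S$ did not invalidate $G$, then $((u_S,0),b_S)$ would be feasible for $S$ with weight norm at most $K$, a contradiction. Thus $S$ is both a concept teaching set and an invalidation set for $G$, and Proposition~\ref{thm:sets} applies.

Now suppose that all features take integer values in $[-B,B]$. Each nonempty $V_G(T)$ is a polyhedron in $d$ variables, defined by integer coefficients of absolute value at most $B$. A minimal face of a nonempty polyhedron is the solution set of some of its inequalities taken as equations (Schrijver 1986, Theorem 8.4). Setting the free variables of these equations to zero and applying Cramer's rule gives a point of $V_G(T)$ whose entries have absolute value at most $d!\,B^d$. We may therefore take $K\leq\sqrt d\,d!\,B^d\leq(dB)^d$, and then $\varepsilon<(dB)^{-(d+1)}$ implies $\varepsilon BK<1$.

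Finally, rescaling features by nonzero constants does not change the invalidation sets. The last pool in the proof of Proposition~\ref{thm:main} therefore requires $d+1$ labels at every scale.
\end{proof}

\end{document}
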